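# Counting Epidemic Waves with Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest eigenvalue of a contact network gives the classical threshold for an epidemic. We show that the $k$-th eigenvalue gives the threshold for a $k$-th wave. The setting is the stochastic Reed–Frost epidemic on an arbitrary undirected weighted network, in which contacts may be reduced over time by a bounded factor and a small number of cases may be imported. Suppose that waves separated by deep lulls infect fractions $w_1\ge w_2\ge\cdots$ of the population. We prove that, up to a vanishing error, $\sum_j w_j/z(\lambda_j)\le 1$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues and $z$ is the Kermack–McKendrick final size function. Every list of sizes allowed by this inequality occurs on some network. No assumption is made on degrees, cycles or block structure. In particular, if $r$ eigenvalues exceed one, the epidemic curve is a mixture of at most $r$ pulses and a small remainder. The proof shows that a resurgence after a deep lull forces the network to split into nearly disconnected communities. For bounded degrees we also count waves of sublinear size, in the stochastic model and in the network SIR differential equations.

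## 1. Introduction

Epidemics often arrive in waves. A second wave can be caused by relaxed restrictions, waning immunity or a new variant. It can also occur without any of these, when infection reaches a part of the population that the first wave missed. To tell the explanations apart, one needs to know how many waves the contact network alone can produce, and how large they can be.

Sarker, Jadbabaie and Shah (2022) model case counts by a mixture of $r$ Gaussian curves, and propose reading $r$ as the number of communities in the network. They support this with a stochastic epidemic in which contacts are progressively removed, a mechanism they call *degree pruning*. One community then has an approximately Gaussian expected curve, and two weakly linked communities have peaks at different times. This shows that communities can produce a mixture. To interpret an observed mixture one needs the converse, for a network that was not built from blocks in the first place.

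A heuristic suggests what should replace the number of blocks. Let $A$ be the matrix of transmission hazards, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and suppose pruning multiplies it by $\gamma^t$ at time $t$. The linearized case count is

$$\sum_j c_j\,\lambda_j^{\,t}\,\gamma^{t(t-1)/2},$$

where the $c_j$ depend on the initial cases. Each positive eigenvalue contributes a Gaussian curve, which starts by growing exactly when $\lambda_j>1$. This calculation proves nothing about large waves. The coefficients can be negative, and the linearization fails once susceptibles are depleted or the network has short cycles.

We prove that the count it suggests is nevertheless an upper bound for the full stochastic process, and we determine the possible sizes of the waves. Let $z(\lambda)$ be the largest solution in $[0,1)$ of $z=1-e^{-\lambda z}$, so that $z(\lambda)=0$ for $\lambda\le1$. If the waves infect fractions $w_1\ge w_2\ge\cdots$ of a large population, then

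$$\frac{w_1}{z(\lambda_1)}+\frac{w_2}{z(\lambda_2)}+\cdots\le 1. \tag{1}$$

With a single term this is the known spectral bound on the final size of an epidemic.

Section 2 reviews earlier work. Section 3 states the main theorem, and Section 4 gives the two structural results behind it. Section 5 treats smaller waves, and Section 6 treats pruning that reacts to the epidemic. The longer proofs are in the appendices.

**Summary of Contributions.**

- We prove (1) on every network, with exponentially small failure probability, and show that it cannot be improved (Theorems 3.1 and 3.2).
- We bound the number of mixture components, and the number of giant components in bond percolation, by the number of eigenvalues above one (Corollaries 3.3 and 3.4).
- We show that those infected before and after a deep lull lie on opposite sides of a sparse cut of the contact network (Theorem 4.1).
- For bounded degrees we bound the size of any additional wave by a power of the lull level (Theorems 5.1 and 5.2).

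## 2. Thresholds and Waves in Epidemic Models

### 2.1 Spectral Thresholds

In a homogeneous population with reproduction number $\lambda$, a major epidemic infects the fraction $z(\lambda)$ (Kermack and McKendrick, 1927). On a general graph, Draief, Ganesh and Massoulié (2008) show that outbreaks are small when the matrix of transmission probabilities has spectral radius bounded below one.

The result closest to ours is due to Lemonnier, Scaman and Vayatis (2016), who introduced the hazard matrix used here. They show that $o(n)$ initial cases among $n$ people infect at most $z(\lambda_1)n+o(n)$ in expectation. Their bound also covers random infectious periods. Bizzotto, Ball and Britton (2026) bound the final size when the next-generation matrix is only partly known. These results concern the total size, and do not say how it is divided among waves.

### 2.2 Models with Multiple Waves

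Waves caused by community or spatial structure have been studied on empirical networks (Hoen et al., 2015) and by simulation (Capobianco et al., 2026). Ball, Sirl and Trapman (2022) prove limit theorems for weakly coupled large communities. For the network SIR differential equations, Alutto et al. (2023, 2025) analyze interaction matrices of rank one. There a weighted aggregate curve is unimodal, although the curves of single nodes need not be. We know of no earlier bound on the number of waves in terms of the spectrum of a general network.

### 2.3 Percolation

Without pruning, the final outcome of our model is given by bond percolation. The giant component is known to be unique for bounded-degree expanders (Alon, Benjamini and Stacey, 2004), irreducible kernels (Bollobás, Janson and Riordan, 2007) and irreducible dense graph limits (Bollobás et al., 2010). Easo and Hutchcroft (2021) characterize supercritical uniqueness on transitive graphs.

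Several ideas in our proofs are borrowed. Lemma A.2 adapts the fluctuation argument of Aizenman, Kesten and Newman (1987), which shows that distinct large clusters rarely touch; see also Hutchcroft (2020). Alon, Benjamini and Stacey show that such clusters are rarely even close. They use a local modification that needs bounded degrees, and we replace it by Lemma A.3. Lemma B.1(i) is the inequality behind the bound of Lemonnier, Scaman and Vayatis. Bounding $\lambda_k$ with disjointly supported test vectors is the easy direction of the higher-order Cheeger inequality (Lee, Oveis Gharan and Trevisan, 2014).

## 3. Spectral Basis for Mixtures

**Model Description.** Let $V$ be a set of $n$ individuals. A *network* is a symmetric matrix $A$ on $V$ with finite nonnegative entries and zero diagonal. Its eigenvalues are $\lambda_1\ge\cdots\ge\lambda_n$. We write $A(U,W)=\sum_{u\in U,v\in W}A(u,v)$, and $f(U)=\sum_{v\in U}f_v$ for a vector $f$.

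A *pruning schedule* is a deterministic sequence of networks with $A\ge A_0\ge A_1\ge\cdots$ entrywise. Infection is introduced from outside at deterministic sets $J(0),J(1),\dots$, with union $J$. The *number of introductions* is $\sum_t|J(t)|$.

The infectives at time $0$ are $I(0)=J(0)$, and everyone else is susceptible. At time $t$, each $u\in I(t)$ infects each susceptible $v$ independently with probability $1-e^{-A_t(u,v)}$, and then recovers permanently. The set $I(t+1)$ consists of those just infected and the susceptible members of $J(t+1)$. The case count is $N(t)=|I(t)|$, with $N(-1)=0$. The one-community model of Sarker, Jadbabaie and Shah is the case $A_t(u,v)=-\log(1-\beta d\gamma^t/n)$.

A time $\tau\ge0$ is a *$\theta$-lull* if

$$N(\tau-1)+N(\tau)\le\theta n .$$

Lulls $\tau_1<\cdots<\tau_k$, with $\tau_{k+1}=\infty$, define $k$ *waves* of sizes

$$w_j=\frac1n\sum_{\tau_j\le t<\tau_{j+1}}N(t).$$

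We write $w_{(1)}\ge\cdots\ge w_{(k)}$ for the sizes in decreasing order. The lulls may be chosen after seeing the whole epidemic.

### 3.1 The Number and Sizes of Waves

**Theorem 3.1 (Final Sizes of Multiple Waves).** *For all $\varepsilon,c\in(0,1]$ there are $\theta>0$ and $C<\infty$ with the following property. Take any $n$, any network and pruning schedule, and at most $\theta n$ introductions. With probability at least $1-Ce^{-\theta n}$, every sequence of $\theta$-lulls $\tau_1<\cdots<\tau_k$ with $A_{\tau_k}\ge cA$ satisfies*

$$\sum_{j:\ w_{(j)}>\varepsilon}\frac{w_{(j)}-\varepsilon}{z(\lambda_j)}\le1, \tag{2}$$

*where division by zero gives $\infty$. In particular, if $\lambda_{r+1}\le1$, then at most $r$ of the waves are larger than $\varepsilon$.*

*Proof (Sketch).* Each lull yields a sparse cut between past and future infections (Theorem 4.1). Intersecting these cuts places each wave in its own region. A region with attack rate $\mu$ carries a test vector whose Rayleigh quotient is at least about $z^{-1}(\mu)$, and the vectors of different regions barely interact (Proposition 4.2). The regions together contain at most $n$ people, which gives (2). The full proof is in Appendix C. ∎

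**Interpretation of Assumptions.** The constants do not depend on the network, so hubs and very unequal weights are allowed. Two of the conditions need comment.

First, $A_{\tau_k}\ge cA$ says that contacts have been reduced by a bounded factor when the last wave begins. Without it, pruning can create communities. The complete network with entries $2k/n$ has $\lambda_2<0$, but it can be pruned to $k$ disjoint supercritical cliques. For proportional pruning $A_t=\gamma^tA$, the condition can be replaced by $\lambda_1\le1/c$ (Appendix C).

Second, a lull must last two epochs. Take disjoint sets $X_1,X_2$ of size $\sqrt n$ and $U_1,U_2$ of size about $n/2$. Put hazard $n^{-1/2}$ between $X_i$ and $U_i$ for $i=1,2$, and hazard $1$ between $U_1$ and $X_2$. Starting from $X_1$, the counts $N(1)$ and $N(3)$ are of order $n$, while $N(2)\le\sqrt n$. Yet $\lambda_1$ is of order $n^{3/4}$ and $\lambda_1\lambda_2$ is of order $n^{1/2}$, so $\lambda_2\to0$.

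The next result shows that the leading eigenvalues impose no further constraint.

**Theorem 3.2 (Sharpness).** *Let $\lambda_1\ge\cdots\ge\lambda_k>1$ and $w_1,\dots,w_k>0$ satisfy $\sum_jw_j/z(\lambda_j)\le1$. There are networks on $n\to\infty$ individuals whose top $k$ eigenvalues converge to $\lambda_1,\dots,\lambda_k$, whose other eigenvalues are nonpositive, and on which the following holds. With no pruning and $o(n)$ introductions, all at time $0$, the epidemic has $k$ waves separated by $o(1)$-lulls with probability tending to one. Their sizes converge in probability to $w_1,\dots,w_k$, in any prescribed order.*

**Example.** Let $\lambda_1=3$, $\lambda_2=1.2$ and $\lambda_3\le1$, so that $z(\lambda_1)\approx0.94$ and $z(\lambda_2)\approx0.31$. In the limit of a large population and deep lulls, there is no third wave. If one wave infects half of the population, the other infects at most about $14.7\%$. In the other direction, two waves of $30\%$ each force $\lambda_2>1.3$, whatever the value of $\lambda_1$.

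### 3.2 Justification of Mixture Structure

**Corollary 3.3.** *Suppose $\lambda_{r+1}\le1$ and $A_t\ge cA$ for all $t$. On the event of Theorem 3.1, all but $2(r+1)^2\varepsilon n$ infections occur within at most $r$ time intervals, each of at most $1+2/\theta$ epochs.*

*Proof.* Time $0$ is a lull. At most $2/\theta$ times are not lulls, because $\sum_tN(t)\le n$. Cutting time at every lull therefore gives blocks of at most $1+2/\theta$ epochs.

Theorem 3.1 rules out $r+1$ disjoint intervals that each begin at a lull and contain more than $\varepsilon n$ infections. So at most $r$ blocks contain more than $\varepsilon n$ infections. The other blocks form at most $r+1$ runs. A run with more than $2(r+1)\varepsilon n$ infections could be cut greedily into $r+1$ intervals of the forbidden kind. ∎

Let $G$ be the random graph on $V$ that contains each pair $uv$ independently with probability $1-e^{-A(u,v)}$.

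**Corollary 3.4.** *For each $\varepsilon>0$, the component sizes of $G$, divided by $n$, satisfy (2) with probability $1-o(1)$, uniformly in $A$.*

*Proof.* Use no pruning. Introduce $\lfloor\theta n\rfloor$ independent uniformly chosen individuals one at a time, $n+2$ epochs apart. Each introduction time is a lull, and each nonempty wave is a component of $G$. With probability $1-o(1)$, every component larger than $\varepsilon n$ is hit. Apply Theorem 3.1 conditionally on the introductions. ∎

### 3.3 Limitations

The theorems count waves separated by deep lulls, and do not count shallow local maxima. The value of $\theta$ that our proof gives in Theorem 3.1 is very small. We do not claim that the individual pulses are Gaussian. The stochastic results use a fixed infectious period, as do Sarker, Jadbabaie and Shah. Finally, as with the classical threshold, $\lambda_k>1$ is necessary for $k$ waves but is not sufficient on a given network.

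## 4. Justification of Community Structure

The first step toward Theorem 3.1 makes no reference to eigenvalues. Put

$$\sigma(\theta)=\frac{13\log\log(1/\theta)}{\log(1/\theta)},\qquad p(n,\theta)=5n^3\exp(-\theta^{2/3}n/32).$$

Throughout, $\theta_0>0$ is a sufficiently small absolute constant.

**Theorem 4.1 (Lulls Are Sparse Cuts).** *Let $\theta\le\theta_0$. Take any network and pruning schedule, and at most $\theta n$ introductions. With probability at least $1-p(n,\theta)$, every $\theta$-lull $\tau$ admits a partition $V=U\cup Y\cup W$ such that:*

1. *everyone infected at a time $t\le\tau-2$ lies in $U$;*
2. *everyone infected at a time $t\ge\tau$ lies in $W$;*
3. *$|Y|\le\sigma(\theta)n$ and $A_\tau(U,W)\le\sigma(\theta)n$.*

The cut is sparse in the whole contact network, including contacts that never transmitted and people who were never infected. A large wave on each side of a lull therefore certifies two large, nearly disconnected communities. The proof is in Appendix A.

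The cut is selected by the epidemic, so a final size bound for a fixed region cannot be applied to it. The second step gives a bound that holds for all sparse cuts at once.

**Proposition 4.2 (Uniform Final Size Bound).** *For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for every network, the following holds with probability at least $1-3e^{-\delta n}$. Let $Y,W_1,\dots,W_k$ be any partition of $V$, and let $X\subseteq V\setminus Y$, with*

$$|X|\le\delta n,\qquad|Y|\le\delta n,\qquad\sum_{i\ne j}A(W_i,W_j)\le\delta n .$$

*If, for each $j$, at least $w_jn$ vertices of $W_j$ are joined to $X$ in $G-Y$, then $w_1,\dots,w_k$ satisfy (2).*

The proof is in Appendix B.

## 5. Waves of Sublinear Size

Pruning can end a wave long before a positive fraction of the population is infected. With bounded degrees and a spectral gap, the count of waves extends into this regime.

**Theorem 5.1 (Polynomial Bound).** *Let $D\ge1$, $c,\Delta\in(0,1]$ and $\theta\le\theta_0$. Suppose that the row sums of $A$ are at most $D$, that $\lambda_{r+1}\le1-\Delta$, and that there are at most $\theta n$ introductions. With probability at least $1-p(n,\theta)$, all $\theta$-lulls $\tau_1<\cdots<\tau_{r+1}$ with $A_{\tau_{r+1}}\ge cA$ satisfy*

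$$\min_jw_j\le(4+\sqrt r)\,\theta^{a},\qquad a=\frac{\Delta}{12(1+D)\log(8/c)} .$$

For example, if lulls have at most $\sqrt n$ cases, then at most $r$ waves infect more than $(4+\sqrt r)n^{1-a/2}$ people.

The same threshold governs the network SIR differential equations, in which recovery is exponential:

$$\dot s_v=-s_v(Ax)_v,\qquad \dot x_v=s_v(Ax)_v-x_v,\qquad s_v(0)=1-x_v(0)\in[0,1]. \tag{3}$$

Here no gap is needed and the exponent is absolute.

**Theorem 5.2 (Compartmental Dynamics).** *Suppose that the row sums of $A$ are at most $D$ and that $\lambda_{r+1}\le1$. Suppose a solution of (3) has $\sum_vx_v\le\theta n$ at time $0$ and at times $\tau_1<\cdots<\tau_{r+1}$. Put $\tau_{r+2}=\infty$ and $w_j=\frac1n\sum_v\big(s_v(\tau_j)-s_v(\tau_{j+1})\big)$. Then*

$$\min_jw_j\le\big(24(r+1)De^D\theta\big)^{1/3}.$$

Both theorems are proved in Appendix D.

## 6. Closed-Loop Pruning

In practice, contacts are reduced in response to the epidemic. The exponential probability bound lets us cover such feedback.

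**Corollary 6.1.** *Suppose $A_t$ is chosen as a function of $I(0),\dots,I(t)$, and the resulting schedule always belongs to a fixed family of at most $e^{\theta n/2}$ pruning schedules. Then Theorem 3.1 holds with failure probability $Ce^{-\theta n/2}$.*

*Proof.* Build the controlled epidemic, and the epidemics of all schedules in the family, from the same variables $\xi_{uv}$ of Appendix A. The controlled epidemic coincides with that of the schedule it ends up selecting. Take a union bound over the family. ∎

For example, suppose all introductions occur at time $0$, so that the epidemic ends within $n$ epochs. For large $n$, the corollary covers every policy that tightens restrictions at most $\sqrt n$ times and chooses from a menu of polynomial size.

## 7. Conclusions

Reading mixture components as communities is justified on general networks, provided the components are large and separated by deep lulls, and contacts only decrease, by a bounded factor. Each such wave occupies its own nearly isolated region and requires its own eigenvalue above one. Inequality (1) describes exactly which wave sizes the leading eigenvalues permit.

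Two questions remain. We do not know whether (1) holds for the stochastic epidemic with random infectious periods. We also do not know whether the exponent $1/3$ of Theorem 5.2 holds, up to logarithms, in Theorem 5.1.

## Appendix A: Proof of Theorem 4.1

Give each unordered pair an independent exponential variable $\xi_{uv}$ of mean one. Let

$$G_t=\{uv:\xi_{uv}\le A_t(u,v)\},\qquad G=\{uv:\xi_{uv}\le A(u,v)\},$$

so that $G\supseteq G_0\supseteq G_1\supseteq\cdots$. Let $u\in I(t)$ infect a susceptible $v$ exactly when $uv\in G_t$. Each pair is consulted at most once, so this gives the correct law.

Put $H(x)=x\log(2e/x)$ for $0<x\le1$. The number of ordered pairs of disjoint subsets of $V$ with total size at most $xn$ is

$$\sum_{i\le xn}\binom ni2^i\le(2/x)^{xn}(1+x)^n\le e^{H(x)n}. \tag{4}$$

The same bound applies to single subsets.

A *test* of a pair $e$ at level $a$ reveals its *exposure* $\min(\xi_e,a)$, and *succeeds* if $\xi_e\le a$.

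**Lemma A.1.** *Test distinct pairs $e_1,e_2,\dots$ in turn. Suppose that the pair $e_i$, its level $a_i$ and a weight $\phi_i\in[0,1]$ are determined by the earlier tests, and that at most $n$ tests succeed. Let*

$$M_m=\sum_{i\le m}\phi_i\big(\mathbf 1\{\xi_{e_i}\le a_i\}-\min(\xi_{e_i},a_i)\big).$$

*Then $\mathbf P(\max_m|M_m|\ge xn)\le2e^{-x^2n/4}$ for $0<x\le1$.*

*Proof.* For $b>-1$, direct integration gives

$$\mathbf E\big[(1+b)^{\mathbf 1\{\xi\le a\}}e^{-b\min(\xi,a)}\big]=1.$$

The product of these factors over the tests, with $b=\alpha\phi_i$, is thus a nonnegative martingale of mean one. For $|\alpha|\le1/2$ it is at least $\exp(\alpha M_m-\alpha^2n)$, since $\log(1+b)\ge b-b^2$ for $b\ge-1/2$. Apply the maximal inequality with $\alpha=\pm x/2$. ∎

**Reduction to few times.** We may assume $\theta n\ge1$, since otherwise nobody is infected. The *past* of a time $\tau$ is $P=\bigcup_{t\le\tau-2}I(t)$. If it is empty, take $W=V$.

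Otherwise let $\tau'-2$ be the last time $t\le\tau-2$ with $N(t)>0$. If $\tau$ is a lull, then so is $\tau'\le\tau$, and it has the same past. A partition that works for $\tau'$ also works for $\tau$. Moreover, $\tau'-2$ falls fewer than $n$ epochs after an introduction. So it suffices to treat lulls in a deterministic set $\mathcal T$ of at most $n^2$ times.

Fix $\tau\in\mathcal T$, and let $\mathcal F$ be generated by $I(0),\dots,I(\tau)$. Define

$$V'=V\setminus\big(P\cup I(\tau-1)\big),\qquad X=(I(\tau)\cup J)\cap V',$$

and let $B$ be the set of vertices joined to $X$ in $G_\tau[V']$. We use three facts.

- **(F1)** $B$ contains everyone infected at a time $t\ge\tau$, because $G_t\subseteq G_\tau$ for these $t$.
- **(F2)** $G_\tau$ has no edge between $P$ and $V'$. Such an edge would lie in $G_t$ for all $t\le\tau-2$, so its end in $V'$ would have been infected by time $\tau-1$.
- **(F3)** Given $\mathcal F$, the variables $\xi_{uv}$ with $u,v\in V'$ are independent exponentials of mean one, since none has been consulted.

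**Lemma A.2.** *The probability that $\tau$ is a $\theta$-lull and $A_\tau(P,B)>\theta^{1/3}n$ is at most $4\exp(-\theta^{2/3}n/32)$.*

*Proof.* For $X'\subseteq U'\subseteq V$, the *search of $U'$ from $X'$* starts with $X'$ discovered. It processes discovered vertices in order of discovery, and tests each against every undiscovered vertex of $U'$, at the level given by $A_\tau$. A success discovers that vertex. All ties are broken by a fixed order on $V$.

Call a search *balanced* if its total exposure and its number of successes differ by at most $\theta^{1/3}n/2$. By Lemma A.1, a fixed search is unbalanced with probability at most $2\exp(-\theta^{2/3}n/16)$. We apply this in two ways.

First, apply it to the search of $V\setminus Y'$ from $X'$, for every pair of disjoint sets with $|X'|+|Y'|\le2\theta n$. By (4) there are at most $e^{H(2\theta)n}\le\exp(\theta^{2/3}n/32)$ such pairs. Second, apply it conditionally on $\mathcal F$, using (F3), to the search of $V'$ from $X$.

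Suppose all these searches are balanced and $\tau$ is a lull. Then $|X|+N(\tau-1)\le2\theta n$, so the search of $V\setminus I(\tau-1)$ from $X$ is among those of the first kind. By (F2), it makes the same tests as the search of $V'$ from $X$, together with one failed test for each pair in $B\times P$. The two searches have the same successes, and their exposures differ by exactly $A_\tau(P,B)$. Both are balanced, so $A_\tau(P,B)\le\theta^{1/3}n$. ∎

**Lemma A.3.** *If $Z\subseteq V'\setminus X$ is $\mathcal F$-measurable and $y>0$, then*

$$\mathbf P\big(B\cap Z=\emptyset,\ A_\tau(Z,B)\ge y\mid\mathcal F\big)\le e^{-y}.$$

*Proof.* Let $B^\circ$ be the set joined to $X$ in $G_\tau[V'\setminus Z]$. If $B\cap Z=\emptyset$, then $B=B^\circ$ and $G_\tau$ has no edge between $B^\circ$ and $Z$. Given $\mathcal F$ and $G_\tau[V'\setminus Z]$, the last event has probability $e^{-A_\tau(Z,B^\circ)}$, by (F3). ∎

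**Proof of Theorem 4.1.** Let $\tau\in\mathcal T$ be a lull, and put

$$\Lambda=\log(1/\theta),\qquad L=\Big\lfloor\frac{\Lambda}{12\log\Lambda}\Big\rfloor,\qquad b_i=\theta^{1/3}\Lambda^{2i}.$$

Then $b_i\le\theta^{1/6}$ for $i\le L$. We enlarge the past in layers while avoiding a given set. For $R\subseteq V'$, let $Z_0^R=\emptyset$ and

$$Z_{i+1}^R=\{v\in V'\setminus(R\cup X):\ A_\tau(v,P\cup Z_i^R)\ge1/L\}.$$

These sets increase with $i$, and are $\mathcal F$-measurable for each fixed $R$. Write $Z_i=Z_i^B$.

Apply Lemma A.3 to $Z^R_{i+1}$ with $y=2H(Lb_i)n$, for every $i<L$ and every $R$ with $|R|\le Lb_in$. By (4), the total failure probability is at most $L\exp(-\theta^{1/3}n)$. Outside this event and that of Lemma A.2, we claim that

$$A_\tau(P\cup Z_i,B)\le b_in\qquad(0\le i\le L). \tag{5}$$

The case $i=0$ is Lemma A.2. Assume (5) for some $i<L$, and let

$$R=\{v\in B:A_\tau(v,P\cup Z_i)\ge1/L\}.$$

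Then $|R|\le Lb_in$. In the first $i+1$ steps of the construction of $Z_1,Z_2,\dots$, every vertex of $B$ that reaches the level $1/L$ lies in $R$. Since $R\cup X\subseteq B$, induction on $j$ gives $Z_j^R=Z_j$ for $j\le i+1$. In particular, $Z_{i+1}^R=Z_{i+1}$ avoids $B$. Hence

$$A_\tau(P\cup Z_{i+1},B)\le\big(b_0+2H(Lb_i)\big)n\le3L\Lambda b_in\le b_{i+1}n,$$

which proves (5).

Choose $i<L$ with $|Z_{i+1}\setminus Z_i|\le n/L$, and set

$$U=P\cup Z_i,\qquad Y=I(\tau-1)\cup(Z_{i+1}\setminus Z_i),\qquad W=V'\setminus Z_{i+1}.$$

Then $P\subseteq U$ and $B\subseteq W$, which gives the first two assertions by (F1). Each $v\in W\setminus B$ has $A_\tau(v,U)<1/L$. Together with (5), this shows that $|Y|$ and $A_\tau(U,W)$ are both at most $(\theta^{1/6}+1/L)n\le\sigma(\theta)n$.

Finally $L\le\log n$, so the failure probabilities over $\tau\in\mathcal T$ sum to at most $p(n,\theta)$. ∎

## Appendix B: Proof of Proposition 4.2

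First fix $Y$, and work in the graph $G-Y$ on $V_0=V\setminus Y$. Let $C(v)$ be the component of $v$. For $g\in(0,1)$ define

$$\varphi_v^g=1-(1-g)^{|C(v)|},\qquad q_v^g=\mathbf E\varphi_v^g,$$

and set both to zero on $Y$. If vertices are marked independently with probability $g$, then $q_v^g$ is the probability that $v$ is joined to a mark. We use repeatedly that $m(1-g)^m\le1/(eg)$ for all $m\geq 0$.

**Lemma B.1.**

*(i) For $v\in V_0$, we have $-\log(1-q_v^g)\le(Aq^g)_v-\log(1-g)$.*

*(ii) For fixed $U\subseteq V_0$ and $\beta>0$, we have $\mathbf P\big(\varphi^g(U)\ge q^g(U)+\beta n\big)\le e^{-\beta^2g^2n/2}$.*

*Proof.* (i) Let $S$ be the set of vertices joined to a mark once $v$ is deleted. Then $1-q_v^g=(1-g)\,\mathbf Ee^{-A(v,S)}$ and $\mathbf EA(v,S)\le(Aq^g)_v$. Apply Jensen's inequality.

(ii) Reveal the edge indicators $\omega_i$, with means $p_i$, in a fixed order. The Doob martingale gives

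$$\varphi^g(U)-q^g(U)=\sum_i(\omega_i-p_i)d_i$$

with $d_i$ predictable. Merging two components raises $\varphi^g(U)$ by at most $2/(eg)$, so $0\le d_i\le1/g$. Also $d_i=0$ if earlier edges already join the ends of the $i$-th pair. Hence the pairs with $\omega_i=1$ and $d_i>0$ form a forest, and there are at most $n$ of them.

Put $x_i=\beta g^2d_i\le\beta g$. The product $\prod_i(1+x_i)^{\omega_i}e^{-p_ix_i}$ has mean at most one. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, its logarithm is at least

$$\beta g^2\big(\varphi^g(U)-q^g(U)\big)-\beta^2g^2n/2 .$$

Markov's inequality completes the proof. ∎

Choose constants in the following order:

- $\beta=\varepsilon^3/40$;
- an integer $K$ with $(1-\beta)^K\le\beta/4$;
- $h\in(0,\beta]$ with $12Kh\le1$ and $H(12Kh)\le\beta^4/4$;
- $\delta\in(0,\beta h]$ with $H(\delta)+\delta\le\beta^2h^2/4$.

Let $M=\{v\in V_0:q_v^h\ge\beta\}$.

**Lemma B.2.** *With probability at least $1-2e^{-\beta^4n/4}$, every $W\subseteq V_0$ with $A(W,V_0\setminus W)\le\delta n$ satisfies*

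$$\varphi^\beta(W\cap M)\le q^\beta(W)+2\beta n .$$

*Proof.* We use an auxiliary graph to give $W$ a short description. Independently of $G$, take $K$ independent copies of $G-Y$, each with its own marks of density $h$. Let $\Gamma$ be the union of the copies and $T$ the union of the marks. For disjoint $E,Z\subseteq V_0$, let $W(E,Z)$ be the set joined to $E$ in $\Gamma-Z$.

Let $\mathcal E$ be the event that some such pair with $|E|+|Z|\le12Khn$ has

$$\varphi^\beta(W(E,Z))>q^\beta(W(E,Z))+\beta n .$$

Conditioning on $\Gamma$, and using (4) and Lemma B.1(ii), gives $\mathbf P(\mathcal E)\le e^{-\beta^4n/4}$.

Now condition instead on a value of $G$ for which the conclusion of the lemma fails, and fix a violating set $W$. Let $Z$ consist of the vertices outside $W$ with a $\Gamma$-neighbor in $W$. Let $E$ consist of the vertices of $W$ that lie in $T$ or have a $\Gamma$-neighbor outside $W$. Then

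$$\mathbf E(|E|+|Z|)\le Khn+2K\delta n\le3Khn .$$

The expected number of vertices of $M$ not joined to $T$ in $\Gamma$ is at most $(1-\beta)^Kn\le\beta n/4$. So with conditional probability at least $1/2$, we have $|E|+|Z|\le12Khn$ and at most $\beta n$ vertices of $M$ are not joined to $T$.

The set $W^*=W(E,Z)$ lies in $W$. It contains every vertex of $W$ that is joined to $T$ in $\Gamma$, as one sees by following a path until it reaches $T$ or is about to leave $W$. On the event just described, therefore,

$$\varphi^\beta(W^*)\ge\varphi^\beta(W\cap M)-\beta n>q^\beta(W^*)+\beta n,$$

and $\mathcal E$ occurs. Thus the conclusion of the lemma fails with probability at most $2\mathbf P(\mathcal E)$. ∎

**Proof of Proposition 4.2.** By Lemma B.1(ii), we have $\varphi^h(V_0\setminus M)\le2\beta n$ except with probability $e^{-\beta^2h^2n/2}$. By (4) and the choice of $\delta$, this bound and Lemma B.2 hold for all $Y$ with $|Y|\le\delta n$ simultaneously, except with probability $3e^{-\delta n}$. The rest of the proof is deterministic.

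Take $X,Y,W_1,\dots,W_k$ as in the statement. Let $S$ be the set joined to $X$ in $G-Y$, and write $q=q^\beta$. The set $S$ consists of at most $\delta n$ components. Hence, for $g\in\{h,\beta\}$,

$$\sum_{v\in S}(1-\varphi_v^g)\le\delta n/g\le\beta n .$$

It follows that $|S\setminus M|\le3\beta n$ and $|S\cap W_j\cap M|\le q(W_j)+3\beta n$. Thus

$$w_jn\le q(W_j)+6\beta n. \tag{6}$$

Keep only the indices with $w_j>\varepsilon$. Put $f_j=q\mathbf 1_{W_j}$ and $\mu_j=q(W_j)/|W_j|$, and relabel so that $\mu_1\ge\mu_2\ge\cdots$. By (6) and Cauchy–Schwarz, $\|f_j\|^2\ge\varepsilon^2n/4$.

Let

$$\psi(x)=-\frac{\log(1-x)}x=1+\frac x2+\frac{x^2}3+\cdots .$$

This function is convex with $\psi'\ge1/2$, and $z(\psi(x))=x$. In particular, $z$ is nondecreasing and $2$-Lipschitz. Chebyshev's sum inequality and Jensen's inequality give

$$\sum_{v\in W_j}q_v^2\psi(q_v)\ge\psi(\mu_j)\|f_j\|^2 .$$

Multiply the inequality of Lemma B.1(i) by $q_v$ and sum over $v\in W_j$. Since $-\log(1-\beta)\le2\beta$ and $A(W_j,V_0\setminus W_j)\le\delta n$, we get

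$$\langle f_j,Af_j\rangle\ge\psi(\mu_j)\|f_j\|^2-2\beta n-\delta n .$$

For $i\ne j$ we have $0\le\langle f_i,Af_j\rangle\le A(W_i,W_j)$. So every $f=\sum_{i\le j}y_if_i$ satisfies

$$\langle f,Af\rangle\ge\sum_{i\le j}y_i^2\big(\psi(\mu_i)\|f_i\|^2-4\beta n\big)\ge\Big(\psi(\mu_j)-\frac{16\beta}{\varepsilon^2}\Big)\|f\|^2 .$$

By the Courant–Fischer theorem, $\lambda_j\ge\psi(\mu_j)-16\beta/\varepsilon^2$. Therefore $\mu_j\le z(\lambda_j)+32\beta/\varepsilon^2$. Substituting in (6) gives

$$w_j\le z(\lambda_j)\frac{|W_j|}n+\frac{32\beta}{\varepsilon^2}+6\beta\le z(\lambda_j)\frac{|W_j|}n+\varepsilon .$$

Hence $z(\lambda_j)>0$ for each retained index, and $\sum_j(w_j-\varepsilon)/z(\lambda_j)\le1$. Since $1/z(\lambda_j)$ is nondecreasing in $j$, arranging the $w_j$ in decreasing order can only lower this sum. This is (2). ∎

## Appendix C: Proof Details for Section 3

### C.1 Proof of Theorem 3.1

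Let $\delta$ be given by Proposition 4.2 for $\varepsilon/2$. Choose $\theta\le\min(\theta_0,\varepsilon/2)$ with $2\sigma(\theta)\le c\varepsilon\delta$. Note that $\theta\le\sigma(\theta)$. The conclusions of Theorem 4.1 and Proposition 4.2 then both hold, except with probability $Ce^{-\theta n}$.

Take lulls as in the statement, and delete each lull that begins a wave of size at most $\varepsilon$. This only enlarges the remaining waves. So we may assume that all $w_j>\varepsilon$, and hence $k\le1/\varepsilon$.

For $2\le j\le k$, let $(U_j,Y_j,W_j)$ be the partition that Theorem 4.1 gives for $\tau_j$. Put $U_{k+1}=V$, $Y=\bigcup_jY_j$ and

$$Q_j=(W_2\cap\cdots\cap W_j\cap U_{j+1})\setminus Y\qquad(1\le j\le k).$$

The sets $Y,Q_1,\dots,Q_k$ partition $V$, and $|Y|\le k\sigma(\theta)n\le\delta n$. For $i<j$ we have $Q_i\subseteq U_{i+1}$ and $Q_j\subseteq W_{i+1}$. Since $A\le A_{\tau_j}/c$ for every $j$,

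$$\sum_{i\ne j}A(Q_i,Q_j)\le2k\sigma(\theta)n/c\le\delta n .$$

Let $S_j$ be the set infected at times $\tau_j\le t\le\tau_{j+1}-2$. Then $S_j\subseteq Q_j$ and $|S_j|\ge(w_j-\theta)n$. Tracing infections backward, each vertex of $S_j$ is joined within $G[S_j]$ to

$$X=\Big(J\cup\bigcup_iI(\tau_i)\Big)\setminus Y .$$

This set has size at most $(k+1)\theta n\le\delta n$. Proposition 4.2 applies to the numbers $w_j-\theta$, with error $\varepsilon/2$. Since $\theta\le\varepsilon/2$, this gives (2). ∎

**Proportional pruning.** Suppose $A_t=\gamma^tA$ and $\lambda_1\le1/c$. If $\tau$ is a lull with $\gamma^\tau<c$, then everyone infected from time $\tau$ on is joined to $I(\tau)\cup J$ in the graph $\{uv:\xi_{uv}\le cA(u,v)\}$. The matrix $cA$ has no eigenvalue above one. Apply Proposition 4.2 to it, with $k=1$ and $Y=\emptyset$. Except with probability $3e^{-\delta n}$, every such lull then begins a wave of size at most $\varepsilon$. These lulls are deleted in the proof above, so the condition $A_{\tau_k}\ge cA$ can be omitted.

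### C.2 Proof of Theorem 3.2

Take disjoint cliques of sizes $n_j=\lfloor nw_j/z(\lambda_j)\rfloor$ with entries $\lambda_j/n_j$, and leave the other individuals isolated. The spectrum is as claimed.

Choose distinct constants $0<b_j\le1/(2\log\lambda_1)$ in the prescribed order of the waves, and put $t_j=b_j\log n$. Start with $m_j=\lceil n\lambda_j^{-t_j}\rceil$ infectives in clique $j$, so that $\sqrt n\le m_j=o(n)$. Let $y_t$ be the fraction of this clique infected by time $t$, and fix $\eta\in(0,1)$.

The first moment bound $\mathbf Ey_t\le(m_j/n_j)\sum_{s\le t}\lambda_j^s$ shows that $y_t\to0$ in probability for $t\le(1-\eta)t_j$.

For later times we use the construction of Sellke (1983). Each initial susceptible has an independent exponential threshold, and is infected by time $t+1$ exactly when the threshold is at most $\lambda_jy_t$. Apply Chernoff's inequality to each of the at most $n$ possible values of $y_t\ge m_j/n_j$. With probability tending to one, uniformly in $t$,

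$$y_{t+1}=m_j/n_j+(1+o(1))(1-e^{-\lambda_jy_t}).$$

So $y_t$ grows by a factor of at least $\lambda_j^{1/(1+\eta/2)}$ per step until it reaches a small positive constant. This takes at most $(1+\eta/2)t_j+1$ steps. The map $y\mapsto1-e^{-\lambda_jy}$ is increasing, and its iterates from any positive value converge to $z(\lambda_j)$. Hence $y_t=z(\lambda_j)+o(1)$ uniformly for $t\ge(1+\eta)t_j$.

For small $\eta$ the intervals $[(1-\eta)t_j,(1+\eta)t_j]$ are disjoint. Take as lulls time $0$ and an integer nearest the middle of each gap. ∎

## Appendix D: Proof Details for Section 5

### D.1 Proof of Theorem 5.1

Assume $\theta n\ge1$, as before. Put

$$x=\theta^{1/3},\qquad m=\Big\lfloor\frac{\log(1/\theta)}{12\log(8/c)}\Big\rfloor,\qquad K=\frac{A+D\,\mathrm{Id}}{2D},\qquad \kappa=\frac{1+D}{2D},\qquad \rho=1-\frac\Delta{1+D}.$$

The matrix $K$ is nonnegative and symmetric, with row sums at most one. All its eigenvalues after the first $r$ lie in $[0,\kappa\rho]$, and $\kappa,\rho\in[1/2,1]$. Define $S_1,\dots,S_{r+1}$ as in Appendix C.1. We show that the vectors $K^m\mathbf 1_{S_j}$ are long and nearly orthogonal.

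**Lengths.** Run the epidemic as a sequence of tests, in which each infective in turn is tested against everyone not yet infected. For each $i<m$, let $\phi=K^i\mathbf 1$, and apply Lemma A.1 with deviation $xn/2$, weighting a test against $v$ by $\phi_v$.

The tests made by members of $S_j$ are consecutive, and their weighted exposure is at most $\langle\phi,A\mathbf 1_{S_j}\rangle$. Their successes account for all of $S_j$ outside $I(\tau_j)\cup J$. Thus

$$\langle\phi,\mathbf 1_{S_j}\rangle\le\langle\phi,A\mathbf 1_{S_j}\rangle+xn+2\theta n .$$

Since $2\theta\le x$, this gives $\langle K\phi,\mathbf 1_{S_j}\rangle\ge\kappa\langle\phi,\mathbf 1_{S_j}\rangle-xn$. Iterating and applying Cauchy–Schwarz,

$$\|K^m\mathbf 1_{S_j}\|\ge\big(\kappa^m(w_j-\theta)-mx\big)\sqrt n. \tag{7}$$

**Inner products.** Let $\tau\in\mathcal T$ be a lull with $A_\tau\ge cA$, and use the notation of Appendix A. Lemma A.2 gives $A(P,B)\le xn/c$. Put $\phi^i=K^i\mathbf 1_P$ and $\alpha_i=\phi^i(B)$, so that $\alpha_0=0$.

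The vectors $\phi^i$ are $\mathcal F$-measurable. For each $i<2m$, apply Lemma A.1 conditionally on $\mathcal F$ to the search of $V'$ from $X$, with weights $\phi^i_v$ and deviation $xn$. Every pair in $B\times(V'\setminus B)$ is tested and fails, so

$$\sum_{v\in V'\setminus B}\phi_v^i\,A_\tau(v,B)\le\alpha_i+xn .$$

Splitting $V$ into $P$, $I(\tau-1)$, $B$ and $V'\setminus B$, we obtain

$$\langle\phi^i,A\mathbf 1_B\rangle\le\frac{xn}c+D\theta n+D\alpha_i+\frac{\alpha_i+xn}c .$$

Therefore $\alpha_{i+1}\le(2/c)(\alpha_i+xn)$, and so $\alpha_{2m}\le(4/c)^{2m}xn$.

Let $i<j$, with $S_i$ nonempty. The reduction in Appendix A gives a lull $\tau\le\tau_j$ in $\mathcal T$ with $S_i\subseteq P$ and $S_j\subseteq B$. Hence

$$0\le\langle K^m\mathbf 1_{S_i},K^m\mathbf 1_{S_j}\rangle\le(4/c)^{2m}xn. \tag{8}$$

The events used for (7) and (8) do not depend on the choice of lulls. They fail with total probability at most

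$$\big(2m+n^2(4+4m)\big)\exp(-\theta^{2/3}n/32)\le p(n,\theta).$$

**Conclusion.** Choose a unit vector $y\in\mathbb R^{r+1}$ such that $f=\sum_jy_j\mathbf 1_{S_j}$ is orthogonal to the top $r$ eigenvectors of $A$. Then $\|K^mf\|^2\le(\kappa\rho)^{2m}n$. By (8),

$$\|K^mf\|^2\ge\min_j\|K^m\mathbf 1_{S_j}\|^2-r(4/c)^{2m}xn .$$

Combining these bounds with (7), and using $(8/c)^m\le\theta^{-1/12}$, gives

$$\min_jw_j\le\theta+\rho^m+m2^mx+\sqrt{rx}\,(8/c)^m\le\theta+2\theta^a+\theta^{1/4}+\sqrt r\,\theta^{1/12}.$$

Since $a\le1/12$, the theorem follows. ∎

### D.2 Proof of Theorem 5.2

Products and functions of vectors are taken coordinatewise. Put $y(t)=\int_0^tx$ and $q=1-e^{-Ay}$. From (3) we have $s+x+y=1$ and $s=(1-x(0))(1-q)$. Hence $0\le q\le1-e^{-D}$, $x(\infty)=0$, and

$$y-q=x(0)(1-q)-x .$$

Write $q^j=q(\tau_j)$, $\Psi(q)=-\log(1-q)=q\psi(q)$ and $\eta=2D\theta n$. Since $Ay=\Psi(q)$,

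$$\|Aq^j-\Psi(q^j)\|_1\le\eta\qquad(1\le j\le r+2). \tag{9}$$

Let $u^j=q^{j+1}-q^j\ge0$, and note that $\|u^j\|_1\ge w_jn$. We use the symmetry of $A$ as in the uniqueness proof of Brezis and Oswald (1986). By $\psi'\ge1/2$ and (9),

$$\tfrac12\sum_vq_v^jq_v^{j+1}u_v^j\le\langle q^j,\Psi(q^{j+1})\rangle-\langle q^{j+1},\Psi(q^j)\rangle\le2\eta. \tag{10}$$

Let $g(q)=\Psi(q)-q$. On the range of $q$ we have $q\le g'(q)\le e^Dq$, so

$$\tfrac12(u^j)^2\le g(q^{j+1})-g(q^j)\le e^Dq^{j+1}u^j .$$

By (9), the entry $Q_{ij}=\langle u^i,(A-\mathrm{Id})u^j\rangle$ is within $2\eta$ of $\langle u^i,g(q^{j+1})-g(q^j)\rangle$. On the diagonal, Jensen's inequality gives $Q_{jj}\ge nw_j^3/2-2\eta$. For $i<j$ we have $u^i\le q^j$, so (10) gives $|Q_{ij}|\le6e^D\eta$.

Suppose that $w_j^3>24(r+1)De^D\theta$ for every $j$. Then the symmetric matrix $Q$ has positive diagonal and is strictly diagonally dominant, so it is positive definite. Thus $A-\mathrm{Id}$ is positive definite on a subspace of dimension $r+1$. This contradicts $\lambda_{r+1}\le1$. ∎
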